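# Approximating the Learning Complexity of Combinatorial Pure Exploration: Thresholds for Matchings and a Scheme for Acyclic Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gabillon et al. measure the difficulty of each of the $K$ arms of a combinatorial pure exploration problem by a number $H_i$, and that of the whole problem by $H=\sum_i H_i$. We ask how accurately these numbers can be computed from known means. With a maximization oracle, $H_i$ can be approximated within a factor $K^2$ and $H$ within $K^{2/3}$. Unless P = NP, both exponents are optimal, already for bipartite perfect matchings. For paths in an acyclic graph, both numbers can be approximated within $1+\eta$ in time $N^{O(1/\eta)}$, where $N$ is the input length, and the order of this exponent is optimal under the Exponential Time Hypothesis. The hardness also has a statistical cost. Unless NP = RP, for every $\eta>0$, a polynomial-time learner that decides whether one given edge is in the best matching needs, on some Gaussian instances, $K^{2-\eta}$ times more samples than an unrestricted learner.

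## 1 Introduction

In combinatorial pure exploration [Chen et al., 2014], a learner samples $K$ arms in order to find the best member of a family of subsets. Gabillon et al. [2016] observed that a decision can be discarded by comparing it with any better decision. They charge it only for the easiest comparison, the one with its *complement*. The resulting complexities $H_i$ bound the pulls of each arm in their fixed confidence algorithm, and their fixed budget algorithm ranks the arms by an empirical version of them. The definition is a nested optimization over pairs of decisions, so evaluating it directly takes exponential time for paths and matchings. We ask *how well $H_i$ and $H$ can be approximated in polynomial time*.

Later work has gone around this question. Cao and Krishnamurthy [2019] relax the corresponding search to the convex hull of the decisions, and state their bounds with different gaps. Huang et al. [2018] introduce the $\ell_\infty$ radius within which the status of an arm cannot change. Their algorithm tests whether this status is constant on a confidence box, and they implement the test under a monotonicity assumption. Lemma 1 shows that for linear rewards and unrestricted means their radius is $H_i^{-1/2}$.

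The box test is also a classical problem of optimization with interval data. It is strongly NP-complete for paths in acyclic graphs, where it is called possible criticality [Chanas and Zieliński, 2002; Fortin et al., 2010], and it is hard for assignments [Lai and Orlin, 2003; Kasperski and Zieliński, 2010]. These results concern the exact test with edge-dependent widths. They leave open how well the critical radius can be approximated. The best guarantee we know of loses a factor linear in the size of the graph, by the arc-fixing argument of Tardos [1985] and Goldberg and Tarjan [1989].

We reduce this linear factor to $1+\eta$ for acyclic paths, even with edge-dependent widths. For matchings we show that it cannot be improved by any power of $K$ unless P = NP, even with equal widths. For the sum $H$ the threshold has a different exponent, $2/3$. Section 3 states these results, and Section 4 derives their consequences for learning. All proofs are in the appendices.

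## 2 Problem Formulation

Let $\mathcal K=\{1,\dots,K\}$ be the arms, $\mu\in\mathbb R^K$ their means, and $\mathcal C\subseteq 2^{\mathcal K}$ a class of at least two decisions. We write $\mu_U=\sum_{i\in U}\mu_i$ and assume that the best decision $U^*$ is unique. Let $d_{U,V}=|U\oplus V|$ be the size of the symmetric difference. The gaps are
$$\Delta_U=\mu_{U^*}-\mu_U,\qquad \Delta_i=\min_{U:\,i\in U\oplus U^*}\Delta_U .$$

**Definition 1** (Gabillon et al., 2016). *For $U\ne U^*$ let*
$$g(U)=\max_{V\in\mathcal C,\,V\neq U}\frac{\mu_V-\mu_U}{d_{U,V}},$$
*and let the complement $\mathsf C_U$ be a maximizer. The simplicity of arm $i$, its complexity, and the total complexity are*
$$G_i=\min_{U:\,i\in U\oplus U^*}g(U),\qquad H_i=G_i^{-2},\qquad H=\sum_{i\in\mathcal K}H_i .$$

This form of $H_i$ equals their original one by their Lemma 3. An empty minimum is $\infty$, so an arm on which all decisions agree has $H_i=0$. We will use the following geometric description throughout.

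**Lemma 1.** *$G_i$ is the minimum of $\|\nu-\mu\|_\infty$ over all $\nu\in\mathbb R^K$ under which some decision $U$ with $i\in U\oplus U^*$ is optimal.*

In the computational problems the means are given rationals, and $N$ is the input length. To *approximate $H$ within $\alpha$* is to return $X$ with $X\le H\le\alpha X$, and likewise for $H_i$. An *oracle* returns a best decision for any weight vector. We consider two classes in particular. In *Matchings*, $\mathcal C$ consists of the perfect matchings of a bipartite graph. In *Paths*, it consists of the $s$–$t$ paths of a directed acyclic graph. In both, the arms are the edges, and parallel edges are allowed.

## 3 Computing the Learning Complexity

### 3.1 General Classes and Matchings

We begin with what an oracle can guarantee. The first estimate below is elementary. Summing it would approximate $H$ only within $K^2$, and the second estimate does much better.

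**Theorem 1.** *For any class $\mathcal C$, let*
$$B=\max\Big\{\sum_{i\in\mathcal K}\Delta_i^{-2},\ \max_{U\ne U^*}\frac{d_{U,U^*}^3}{\Delta_U^2}\Big\}.$$
*Then $\Delta_i^{-2}\le H_i\le K^2\Delta_i^{-2}$ and $B\le H\le K^{2/3}B$. All the $\Delta_i$ and $B$ can be computed in polynomial time with $O(K)$ oracle calls.*

**Theorem 2.** *For Matchings and every fixed $\eta\in(0,2/3)$, it is NP-hard to approximate $H_i$ within $K^{2-\eta}$, and NP-hard to approximate $H$ within $K^{2/3-\eta}$.*

### 3.2 Paths

Given radii $w\in\mathbb Q_{\ge0}^K$, we call an arc *$w$-possible* if it lies on an optimal path under some $\nu$ with $|\nu_a-\mu_a|\le w_a$ for all arcs $a$.

**Theorem 3.** *For Paths there is a deterministic algorithm that, given $\mu$, $w$, an arc $e$ and $\eta\in(0,1]$, runs in time $N^{O(1/\eta)}$ and either correctly reports that $e$ is not $w$-possible, or returns a vector $\nu$ showing that $e$ is $(1+\eta)w$-possible. Consequently, every $H_i$ and $H$ can be approximated within $1+\eta$ in time $N^{O(1/\eta)}$.*

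A path through $e$ must withstand every detour around $e$. A detour that skips a long part of the path has a large margin for error, so its endpoints need only be known coarsely. It is therefore enough to remember $O(1/\eta)$ vertices at each distance scale, and a dynamic program can pass from one scale to the next. The dependence on $\eta$ cannot be improved.

**Theorem 4.** *For Paths, computing $H_i$ or $H$ exactly is NP-hard. Under the Exponential Time Hypothesis, neither can be approximated within $1+\eta$ in time $f(\eta)N^{o(1/\eta)}$ for any computable $f$.*

## 4 Deciding a Single Arm

Suppose now that the means are unknown, that rewards are Gaussian with unit variance, and that we only want to know whether a given arm $e$ belongs to $U^*$. A learner is *$\delta$-correct* if, for every $\mu$ with a unique optimum, it gives a wrong answer with probability at most $\delta$. It is *efficient* if, after $T$ pulls, it pulls again or answers within time polynomial in $K$, $T$ and $\log(1/\delta)$, reading the rewards digit by digit.

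By Lemma 1, estimating every mean to accuracy of order $G_e$ determines the answer. An efficient learner can exploit this on paths, but not always on matchings.

**Theorem 5.**

*(i) For Paths there is an efficient $\delta$-correct learner that, with probability at least $1-\delta$, stops within $O\big(K(1+H_e)\log(K(2+H_e)/\delta)\big)$ pulls.*

*(ii) Assume NP $\ne$ RP. Fix $\eta\in(0,1)$, and let $\delta$ be either a rational constant in $(0,1/32]$ or $2^{-K}$. For Matchings there is a $\delta$-correct learner $\mathcal A^*$ with the following property. For every efficient $\delta$-correct learner $\mathcal A$, there are arbitrarily large instances with $H_e\le256$ and $\Delta_e\ge1$ on which*

- *$\mathcal A^*$ stops within $K^{\eta}\log(1/\delta)$ pulls with probability at least $1-\delta$, and*
- *$\mathcal A$ makes more than $K^{2-\eta}\log(1/\delta)$ pulls with probability at least $1/2$.*

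*(iii) For Matchings and $\delta=2^{-K}$, there is an efficient $\delta$-correct learner that, whenever $\Delta_e\ge1$, stops within $O(K^2\log(1/\delta))$ pulls with probability at least $1-\delta$.*

Thus the exponent 2 in (ii) is optimal when $\delta=2^{-K}$. The obstacle is specific to asking about one edge. For identifying the *whole* best matching, Chen et al. [2017] give an efficient algorithm whose coefficient of $\log(1/\delta)$ is optimal up to a constant.

## 5 Conclusions

Paths and matchings both have fast oracles, but their learning complexities lie at opposite ends of the range of approximability that an oracle allows. Two questions about a single arm remain open. We do not know whether the exponent in Theorem 5(ii) can be raised when $\delta$ is constant. We also do not know whether an efficient learner on Paths can compete with the best nonuniform allocation, since the learner of Theorem 5(i) samples uniformly.

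## References

- T. Cao and A. Krishnamurthy. Disagreement-based combinatorial pure exploration: sample complexity bounds and an efficient algorithm. *COLT*, 2019.
- S. Chanas and P. Zieliński. The computational complexity of the criticality problems in a network with interval activity times. *European J. Oper. Res.*, 2002.
- J. Chen, X. Huang, I. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *J. Comput. Syst. Sci.*, 2006.
- L. Chen, A. Gupta, J. Li, M. Qiao, and R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. *COLT*, 2017.
- S. Chen, T. Lin, I. King, M. Lyu, and W. Chen. Combinatorial pure exploration of multi-armed bandits. *NIPS*, 2014.
- A. Daniely, N. Linial, and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. *NIPS*, 2013.
- M. Eisner and D. Severance. Mathematical techniques for efficient record segmentation in large shared databases. *J. ACM*, 1976.
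- J. Fortin, P. Zieliński, D. Dubois, and H. Fargier. Criticality analysis of activity networks under interval uncertainty. *J. Scheduling*, 2010.
- V. Gabillon, A. Lazaric, M. Ghavamzadeh, R. Ortner, and P. Bartlett. Improved learning complexity in combinatorial pure exploration bandits. *AISTATS*, 2016.
- H. Gabow, S. Maheshwari, and L. Osterweil. On two problems in the generation of program test paths. *IEEE Trans. Software Eng.*, 1976.
- A. Goldberg and R. Tarjan. Finding minimum-cost circulations by canceling negative cycles. *J. ACM*, 1989.
- W. Huang, J. Ok, L. Li, and W. Chen. Combinatorial pure exploration with continuous and separable reward functions and its applications. *IJCAI*, 2018.
- A. Kasperski and P. Zieliński. Minmax regret approach and optimality evaluation in combinatorial optimization problems with interval and fuzzy weights. *European J. Oper. Res.*, 2010.
- E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
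- K.-I Ko. Some observations on the probabilistic algorithms and NP-hard problems. *Inform. Process. Lett.*, 1982.
- T. Lai and J. Orlin. The complexity of preprocessing. Research report, MIT Sloan School of Management, 2003.
- C. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. *FOCS*, 2000.
- É. Tardos. A strongly polynomial minimum cost circulation algorithm. *Combinatorica*, 1985.

## A Proof of Lemma 1

*Proof.* Fix $U\ne U^*$. If $U$ is optimal under $\nu$ and $\|\nu-\mu\|_\infty\le r$, then for every $V$,
$$\mu_V-\mu_U\le\nu_V-\nu_U+r\,d_{U,V}\le r\,d_{U,V},$$
so $g(U)\le r$. Conversely, let $\nu_i=\mu_i+r$ for $i\in U$ and $\nu_i=\mu_i-r$ otherwise. Then
$$\nu_V-\nu_U=\mu_V-\mu_U-r\,d_{U,V}, \tag{1}$$
so $U$ is optimal under $\nu$ if $r=g(U)$, and uniquely optimal if $r>g(U)$. Minimizing over all $U$ with $i\in U\oplus U^*$ gives the lemma. $\square$

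## B General Classes: Proof of Theorem 1

We first show that the gap of a decision pays for the simplicities of all the arms on which it is wrong. The proof uses the sequences of complements of Gabillon et al. [2016].

**Proposition 1.** *For every $U\ne U^*$ we have $\sum_{i\in U\oplus U^*}G_i\le\Delta_U$.*

*Proof.* Let $X\ne U^*$ and $i\in X\oplus\mathsf C_X$. Apply (1) to $X$ with $r=g(X)$. Both $X$ and $\mathsf C_X$ are then optimal, and one of them disagrees with $U^*$ on $i$. Hence $G_i\le g(X)$ by Lemma 1.

Now let $X_1=U$ and $X_{j+1}=\mathsf C_{X_j}$. The values increase strictly, so the sequence ends at some $X_p=U^*$. Then
$$\Delta_U=\sum_{j<p}d_{X_j,X_{j+1}}\,g(X_j)\ge\sum_{j<p}\ \sum_{i\in X_j\oplus X_{j+1}}G_i\ge\sum_{i\in U\oplus U^*}G_i,$$
since each arm of $U\oplus U^*$ changes status at least once along the sequence. $\square$

*Proof of Theorem 1.* We may ignore the arms with $\Delta_i=\infty$.

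**Step 1.** Proposition 1 gives $G_i\le\Delta_i$. If $U$ attains $G_i$, comparing it with $U^*$ gives
$$G_i\ge\Delta_U/d_{U,U^*}\ge\Delta_i/K. \tag{2}$$
This proves the bounds on $H_i$, and also $H\ge\sum_i\Delta_i^{-2}$.

**Step 2.** For any $U\ne U^*$ with $d=d_{U,U^*}$, Jensen's inequality and Proposition 1 give
$$H\ge\sum_{i\in U\oplus U^*}G_i^{-2}\ge d\,(\Delta_U/d)^{-2}=d^3/\Delta_U^2 .$$
Together with Step 1, this shows $H\ge B$.

**Step 3.** If $U$ attains $G_i$, then (2) yields $G_i^{-3}\le d_{U,U^*}^3/\Delta_U^3\le B/\Delta_i$. Therefore
$$H\le B^{2/3}\sum_i\Delta_i^{-2/3}\overset{(a)}{\le}B^{2/3}K^{2/3}\Big(\sum_i\Delta_i^{-2}\Big)^{1/3}\overset{(b)}{\le}K^{2/3}B,$$
where **(a)** is Hölder's inequality and **(b)** uses the definition of $B$.

**Step 4.** One oracle call finds $U^*$. One more finds each $\Delta_i$, after shifting $\mu_i$ against $U^*$ by more than $\|\mu\|_1$.

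For the second term of $B$, consider the planar points $(d_{U,U^*},\Delta_U)$. Both coordinates are affine in the indicator vector of $U$, so the oracle optimizes any linear function over these points. Their lower convex hull has at most $K+1$ vertices, since the first coordinate is an integer. Its left end is the origin, and one call finds its right end. All its vertices are then found with $O(K)$ calls by recursively searching for the farthest point below a chord [Eisner and Severance, 1976].

Let $b$ be the largest value of $d^3/\Delta^2$ at a nonzero vertex $(d,\Delta)$. The region $\{(d,\Delta):d\ge0,\ \Delta\ge d^{3/2}/\sqrt b\}$ is convex, is closed under increasing $\Delta$, and contains these vertices. It therefore contains all the points, and $b$ is the required maximum. $\square$

## C Matchings: Proof of Theorem 2

We reduce from 3-SAT. Let $\varphi$ have $m$ clauses, each on three distinct variables listed in increasing order of index. Let $L\ge16$ be even and let $R\ge1$.

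### C.1 The Construction

Each variable $x$ occurring in $\varphi$ gets a cycle $Z_x$ with one *literal edge* per occurrence. Consecutive literal edges are separated by a path that we call a *corridor*. A corridor has $L+1$ edges if the two occurrences have the same sign, and $L$ edges otherwise.

The number of sign changes around $Z_x$ is even, so $Z_x$ has even length. Among the literal edges, one perfect matching of $Z_x$ contains exactly the positive ones, and the other exactly the negative ones. We identify a truth value of $x$ with the matching that contains the edges of the *false* literals.

Color each cycle alternately black and white. Add a white vertex $s$ and a black vertex $t$, joined by $R$ parallel *target edges*. For a clause with literal edges $b_1b_1'$, $b_2b_2'$, $b_3b_3'$, where the $b_j$ are black, add the *connectors* $sb_1$, $b_1'b_2$, $b_2'b_3$, $b_3't$. These seven edges form the *clause path* from $s$ to $t$.

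The graph is bipartite and its clause paths are internally disjoint. It has at most $3m(L+2)+4m\le8mL$ edges besides the targets.

Fix a target $e$. For an assignment $\sigma$, let $U_\sigma$ consist of $e$ and the corresponding matchings of the cycles. The next proposition shows that $e$ is hard to remove from $U_\sigma$ exactly when $\sigma$ satisfies $\varphi$.

**Proposition 2.** *The perfect matchings containing $e$ are exactly the $U_\sigma$. If $\sigma$ falsifies a clause, its clause path and $e$ form a $U_\sigma$-alternating cycle of length 8. If $\sigma$ satisfies $\varphi$, then $d_{U_\sigma,V}\ge L$ for every perfect matching $V$ without a target edge.*

*Proof.* Take a perfect matching containing $e$, and suppose that the cycles preceding $Z_x$ are matched internally. Outside $Z_x$, the black vertices of $Z_x$ are adjacent only to $s$ and to preceding cycles. They must therefore be matched within $Z_x$, which uses up its white vertices. The first claim follows by induction. The second holds because the three literal edges of a false clause lie in $U_\sigma$.

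For the third, remove $e$ from the cycle of $U_\sigma\oplus V$ that contains it. This leaves an alternating $s$–$t$ path without target edges. If it had no corridor edge, it would be a clause path with its three literal edges in $U_\sigma$, and that clause would be false. So it has a corridor edge. It then contains the entire corridor, whose inner vertices have degree two. $\square$

Choose an assignment that falsifies the first clause, and let $U^*$ be the matching obtained from it by switching along the 8-cycle of that clause. Set
$$\mu_i=\begin{cases}0&\text{if } i\in U^*,\\ -L&\text{if $i$ is a target},\\ -1&\text{otherwise.}\end{cases}$$
Then $U^*$ is the unique optimum and contains no target. Since $\Delta_U\ge|U\setminus U^*|=d_{U,U^*}/2$, every arm has $H_i\le4$.

**Proposition 3.** *Let $e$ be a target. If $\sigma$ satisfies $\varphi$, then $G_e\le g(U_\sigma)\le2$. If $\varphi$ is unsatisfiable, then $G_e\ge L/16$.*

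*Proof.* Replace every mean $-1$ by $0$. This changes each ratio $(\mu_V-\mu_U)/d_{U,V}$ by at most 1. With the new means, the ratio for $U=U_\sigma$ is $0$ if $V$ has a target and $L/d_{U_\sigma,V}$ otherwise. By Proposition 2, its maximum over $V$ is at most $1$ if $\sigma$ satisfies $\varphi$, and at least $L/8$ if it does not. Finally, $L/8-1\ge L/16$. $\square$

### C.2 Proof of Theorem 2

Take $L=16m^\kappa$ for a fixed integer $\kappa>2/\eta$, and note that $K\ge L$.

**Case 1)** *The complexity of one arm.* Let $R=1$, so that $K\le9mL$. By Proposition 3, $H_e\ge1/4$ if $\varphi$ is satisfiable and $H_e\le256/L^2$ otherwise. The ratio of these bounds is $\Omega(K^2/m^2)$, which exceeds $K^{2-\eta}$ for large $m$.

**Case 2)** *The total complexity.* Let $R=L^3$, so that $K\le2L^3$. If $\varphi$ is satisfiable, then $H\ge L^3/4$. Otherwise
$$H\le4\cdot8mL+L^3\cdot256/L^2\le288\,mL .$$
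The ratio is $\Omega(K^{2/3}/m)$, which exceeds $K^{2/3-\eta}$ for large $m$.

In both cases the instance has polynomial size, and an approximation within the stated factor decides satisfiability. $\square$

## D Paths: Proof of Theorem 3

We work with the costs $c=-\mu$ and with shortest paths. Delete everything that lies on no $s$–$t$ path, and reject if this deletes $e$. Subdivide $e$ by a new vertex $o$. One half keeps the cost and radius of $e$, and the other gets cost and radius zero. Scale all costs and radii to integers. Let $n$ be the number of vertices, and put
$$W=\sum_aw_a,\qquad k=\lceil16/\eta\rceil,\qquad M=kn,\qquad c^\pm=c\pm w .$$

Let $D(u,v)$ be the distance from $u$ to $v$ under $c^+$. On a path $P$, we write $u\preceq v$ if $u$ comes no later than $v$, and $P[u,v]$ for the subpath between them. Every walk in an acyclic graph is a path, so subpaths may be exchanged freely and negative costs cause no difficulty.

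### D.1 A Condition on Pairs of Vertices

**Proposition 4.** *If $e$ is $w$-possible, then some $s$–$t$ path $P$ through $o$ satisfies*
$$c^-(P[u,v])\le D(u,v)\quad\text{for all }u\preceq v. \tag{3}$$
*Conversely, suppose that an $s$–$t$ path $P$ through $o$ satisfies*
$$c^-(P[u,v])\le D(u,v)+\eta\,w(P[u,v])\quad\text{for all }u\preceq o\preceq v. \tag{4}$$
*Let $c'$ equal $c-(1+\eta)w$ on $P$ and $c^+$ elsewhere. Then some shortest path under $c'$ contains $o$.*

*Proof.* Let $P$ be a shortest path through $o$ under costs between $c^-$ and $c^+$. Its subpaths are also shortest, which gives (3).

For the converse, let $Q$ be a shortest path under $c'$ that avoids $o$. The common vertices of $P$ and $Q$ occur in the same order on both, so two consecutive ones satisfy $u\prec o\prec v$. The subpath $Q[u,v]$ has no arc of $P$. By (4),
$$c'(P[u,v])\le D(u,v)\le c'(Q[u,v]).$$
Replacing $Q[u,v]$ by $P[u,v]$ gives a shortest path through $o$. $\square$

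### D.2 Rounded Labels

We attach to each vertex of a path two labels, $x$ and $y$. They approximate the total radius and the total cost $c^-$ between that vertex and $o$. Geometric rounding of this kind is standard in multicriteria optimization [Papadimitriou and Yannakakis, 2000].

Let $\mathcal X$ consist of $0$ and the powers of $1+1/M$ that lie in $[1,W]$. A *left node* is a triple $(u,x,y)$ such that $u$ can reach $o$, $x\in\mathcal X$, and
$$y\in\{D(u,o)-lx/M:\ l=0,1,\dots,5M\}.$$
The *root* is $(o,0,0)$. An arc $a$ from $u'$ to $u$ gives a *link* from $(u,x,y)$ to $(u',x',y')$ whenever
$$x\le x',\qquad 0\le x+w_a-x'\le x'/M,\qquad 0\le y+c_a^--y'\le x'/M. \tag{5}$$

A *left trace* is a sequence of links from the root to a node at $s$. *Right* nodes and traces are defined symmetrically, using $D(o,v)$ and following arcs forward to $t$. A left and a right trace together spell out an $s$–$t$ path $P$ through $o$, with labels $x_u,y_u$ at each vertex $u$.

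A sequence of links has length at most $n$, and $x$ does not decrease along it. Summing (5) along any sequence that starts at the left root gives, for $u'\preceq u\preceq o$,
$$0\le w(P[u',u])-(x_{u'}-x_u)\le\frac{x_{u'}}k,\qquad 0\le c^-(P[u,o])-y_u\le\frac{x_u}k. \tag{6}$$
The first estimate uses only the conditions on $x$. The symmetric estimates hold on the right.

We call a left node $(u,x,y)$ and a right node $(v,\tilde x,\tilde y)$ *compatible* if $y+\tilde y\le D(u,v)$.

**Proposition 5.** *A path through $o$ that satisfies (3) is spelled out by two traces in which every left node is compatible with every right node.*

*Proof.* We build the left trace by induction. Suppose that it has reached $(u,x,y)$, and let $a$ be the arc of $P$ from $u'$ to $u$. The number $x+w_a$ is zero or lies in $[1,W]$. Rounding it down to $\mathcal X$ gives an $x'$ that satisfies the first two conditions of (5).

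Put $z=y+c_a^-$. By (6) and (3), $z\le c^-(P[u',o])\le D(u',o)$. In the other direction,
$$z\overset{(a)}{\ge}c^+(P[u',o])-2w(P[u',o])-\frac xk\overset{(b)}{\ge}D(u',o)-\Big(2+\frac3k\Big)x'\ge D(u',o)-5x',$$
where **(a)** uses the second estimate of (6) and **(b)** uses the first. Rounding $z$ down to the grid allowed for $(u',x')$ therefore gives a valid $y'$. This includes the case $x'=0$, in which $z=D(u',o)$.

The right trace is built in the same way. Finally, $y_u+y_v\le c^-(P[u,v])\le D(u,v)$ by (6) and (3). $\square$

### D.3 Checking One Scale at a Time

Let $J\ge0$ be the least integer with $2^J\ge W$, and let $h_j=2^j/(2k)$ for $0\le j\le J$. Given two traces and $z\ge0$, let $\lambda(z)$ and $\rho(z)$ be the last nodes with $x\le z$ on the left and right traces.

**Definition 2.** *The $j$-th frame of a pair of traces consists of the nodes $\lambda(lh_j)$ and $\rho(lh_j)$ for $l=0,\dots,2k$. The pair is certified if, within each frame, every left node is compatible with every right node.*

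The next proposition is the main step. It shows that these few checks control all pairs of vertices.

**Proposition 6.** *The path spelled out by a certified pair satisfies (4).*

*Proof.* Fix $u\preceq o\preceq v$, and let $x=\max\{x_u,x_v\}$. By (6), $x\le w(P[u,v])$. We choose a number $h$ and two vertices $u',v'$ whose nodes lie in a common frame.

**Case 1)** $x\ge1$. Choose $j$ with $2^{j-1}<x\le2^j$, and set $h=h_j$. Let $u'$ and $v'$ be the vertices of $\lambda(\lceil x_u/h\rceil h)$ and $\rho(\lceil x_v/h\rceil h)$.

**Case 2)** $x=0$. Set $h=0$, and let $u'$ and $v'$ be the vertices of $\lambda(0)$ and $\rho(0)$.

In both cases $kh\le x$. Moreover $u'\preceq u$, $x_{u'}-x_u\le h$ and $x_{u'}\le2kh$, and symmetrically for $v'$. By (6), each of $w(P[u',u])$ and $w(P[v,v'])$ is at most $3h$. We now have
$$\begin{aligned}c^-(P[u',v'])&\overset{(a)}{\le}y_{u'}+y_{v'}+4h\overset{(b)}{\le}D(u',v')+4h\\&\overset{(c)}{\le}c^+(P[u',u])+D(u,v)+c^+(P[v,v'])+4h,\end{aligned}$$
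where **(a)** follows from (6), **(b)** from compatibility, and **(c)** from the triangle inequality. Subtracting the cost $c^-$ of the two outer subpaths gives
$$c^-(P[u,v])\le D(u,v)+2w(P[u',u])+2w(P[v,v'])+4h\le D(u,v)+16h .$$
Since $16h\le16x/k\le\eta\,w(P[u,v])$, this proves (4). $\square$

It remains to show that consecutive frames can be joined without remembering the earlier ones.

**Proposition 7.** *In time $(Nk)^{O(k)}$ one can find a certified pair or determine that none exists.*

*Proof.* For an interval $I$, write $p\to_Ip'$ if there is a possibly empty sequence of links from $p$ to $p'$ in which every node after $p$ has $x\in I$. This is a reachability test. Let $I_{j,l}=((l-1)h_j,\,lh_j]$.

A *candidate* is a tuple of left nodes $p_0,\dots,p_{2k}$ and right nodes $q_0,\dots,q_{2k}$ in which all left–right pairs are compatible. We look for candidates $(p^j,q^j)$, $j=0,\dots,J$, that satisfy the following conditions and their counterparts on the right:

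1. The root satisfies $\text{root}\to_{\{0\}}p^0_0$, and $p^0_{l-1}\to_{I_{0,l}}p^0_l$ for $1\le l\le2k$.
2. For $j\ge1$, we have $p^j_l=p^{j-1}_{2l}$ when $l\le k$, and $p^j_{l-1}\to_{I_{j,l}}p^j_l$ when $k<l\le2k$.
3. The node $p^J_{2k}$ is at $s$.

The frames of a certified pair satisfy these conditions. Conversely, given such candidates, concatenate the sequences of links in conditions 1 and 2. By condition 3, the result is a left trace. The intervals used partition $[0,2^J]$ in increasing order, so the node reached after an interval with right endpoint $z$ is $\lambda(z)$. Since $h_j=2h_{j-1}$, induction on $j$ gives $p^j_l=\lambda(lh_j)$ for all $j$ and $l$. The same holds on the right, so the two traces are certified.

Each condition involves at most two consecutive candidates. The search is therefore a reachability problem in a graph with $J+1$ layers. There are $O(nM^2\log(W+2))$ nodes, all with labels of polynomial length, so each layer has $(Nk)^{O(k)}$ candidates. $\square$

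### D.4 Proof of Theorem 3

If $e$ is $w$-possible, Propositions 4 and 5 show that a certified pair exists. If the search of Proposition 7 finds a certified pair, Propositions 6 and 4 give the witness $\nu=-c'$, after undoing the scaling and the subdivision. The time is $N^{O(1/\eta)}$ when $1/\eta\le K$. When $1/\eta>K$, we obtain the same bound by testing (4) on each of the at most $2^K$ paths through $o$.

We now approximate $G_i$ for an arc with $\Delta_i<\infty$.

**Case 1)** $i\notin U^*$. By Lemma 1, $G_i$ is the least $r$ for which $i$ is $r\mathbf 1$-possible. By Theorem 1, it lies in $[\Delta_i/K,\Delta_i]$. Run the test with $r=(1+\eta)^l\Delta_i/K$ for $l=0,1,\dots$. The first $r$ that produces a witness satisfies $G_i/(1+\eta)\le r\le(1+\eta)G_i$.

**Case 2)** $i\in U^*$. Let $S$ consist of the tail of $i$ and all vertices that can reach it. No arc enters $S$, so every $s$–$t$ path uses exactly one arc leaving $S$, and $i$ is such an arc. A path avoids $i$ exactly when it uses another arc $a$ leaving $S$. None of those arcs is in $U^*$. Hence $G_i$ is the minimum of their values $G_a$, and Case 1 applies.

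This approximates every $H_i$, and therefore $H$, within $(1+\eta)^4$. Rescaling $\eta$ completes the proof. $\square$

## E Optimality of the Scheme: Proof of Theorem 4

Deciding whether a graph $\Gamma$ on $q$ vertices has a clique of size $k\le q$ is NP-hard. Under the Exponential Time Hypothesis it cannot be done in time $f(k)q^{o(k)}$ for any computable $f$ [Chen et al., 2006]. We encode a clique as a path that avoids forbidden pairs of vertices, in the sense of Gabow et al. [1976].

*Proof.* **Step 1.** Create vertices $s$, $z_0,\dots,z_k$ and $z_0',\dots,z_k'$, with $t=z_k'$. For each $1\le j\le k$ and each vertex $p$ of $\Gamma$, add two new vertices and the arcs
$$z_j\to u_{j,p}\to z_{j-1},\qquad z_{j-1}'\to v_{j,p}\to z_j' .$$
Add an arc $s\to z_k$ and $R$ parallel *target* arcs $z_0\to z_0'$. All these arcs have mean zero.

We say that $u_{j,p}$ and $v_{l,p'}$ *conflict* if $j=l$ and $p\ne p'$, or if $j\ne l$ and $pp'$ is not an edge of $\Gamma$. The latter includes $p=p'$. For each conflict, add a *shortcut* $u_{j,p}\to v_{l,p'}$ of mean $2(j+l)+2$. Finally, add an arc $s\to t$ of mean $4k+3$. A path uses at most one shortcut, so this last arc is the unique optimum $U^*$.

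**Step 2.** Let $P$ be a path through a target $e$. It has value zero and $4k+2$ arcs, so its ratio with $U^*$ in Definition 1 is exactly 1. Every other better path $V$ uses a shortcut, say $u_{j,p}\to v_{l,p'}$.

The set $P\oplus V$ contains this shortcut and the $2(j+l)-1$ arcs of $P$ between its vertices $u_{j,\cdot}$ and $v_{l,\cdot}$. If $P$ misses an endpoint of the shortcut, then $P\oplus V$ has at least two more arcs, and the ratio is at most 1. If $P$ visits both endpoints, the path that agrees with $P$ outside the shortcut gives the ratio
$$1+\frac1{j+l}\ge1+\frac1{2k}.$$

A path through $e$ has no conflict exactly when it selects the same $k$ vertices of $\Gamma$ on both sides, in the same positions, and these form a clique. Hence $H_e=1$ if $\Gamma$ has a $k$-clique. Otherwise $H_e\le(1+\frac1{2k})^{-2}\le1-\frac1{2k}$.

**Step 3.** Let $K_0$ be the number of arcs other than the targets. Every suboptimal path has gap at least 1 and distance at most $4k+3$ from $U^*$, so $H_i\le(4k+3)^2$ for all $i$. Take $R=4kK_0(4k+3)^2$. Then $H\ge R$ if $\Gamma$ has a $k$-clique, and $H\le(1-\frac1{4k})R$ otherwise.

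The instance has size $q^{O(1)}$, and approximating either $H_e$ or $H$ with $\eta=1/(4k)$ decides the clique problem. Both claims follow. $\square$

## F Single-Arm Results: Proof of Theorem 5

### F.1 Proof of Part (i)

In each round $\tau=1,2,\dots$, the learner pulls every arm once. Let $\beta_\tau=\sqrt{8\log(4K\tau^2/\delta)/\tau}$. Let $\widehat\mu$ be a rational vector with a unique optimum that is within $\beta_\tau/2$ of the empirical means in each coordinate. It can be obtained by rounding to a grid and adding a small lexicographic perturbation. By the Gaussian tail bound and a union bound, the event
$$\xi=\{\forall\tau:\ \|\widehat\mu-\mu\|_\infty\le\beta_\tau\}$$
has probability at least $1-\delta$.

Using Theorem 3, the learner computes $\widehat G$ with $\widehat G\le G_e(\widehat\mu)\le2\widehat G$. It stops when $\widehat G>\beta_\tau$ and answers according to the optimum of $\widehat\mu$. On $\xi$, this answer is correct by Lemma 1 applied to $\widehat\mu$.

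Suppose that $\xi$ holds and $3\beta_\tau<G_e$. By Lemma 1, the optima of $\mu$ and $\widehat\mu$ agree on $e$, and so $G_e$ and $G_e(\widehat\mu)$ are distances to the same set. Hence $G_e(\widehat\mu)\ge G_e-\beta_\tau>2\beta_\tau$, and the learner stops. Solving $3\beta_\tau<G_e$ for $\tau$ gives the bound. $\square$

### F.2 Proof of Part (ii)

We use the graph of Appendix C with $R=1$ and $L=16m^\kappa$, for an integer $\kappa>2/\eta$, and divide its means by $L$. Then $\Delta_e\ge1$. If $\varphi$ is unsatisfiable, Proposition 3 gives $H_e\le256$. As in other computational–statistical separations [e.g., Daniely et al., 2013], we turn a learner that uses few samples into a refutation algorithm.

**Step 1.** We define $\mathcal A^*$. It first checks by exhaustive search whether its input graph and edge arise from an unsatisfiable formula. If so, it estimates the means of $e$ and of the $7m$ edges of the clause paths within $1/32$, with total failure probability at most $\delta/2$. This takes $O(m\log(m/\delta))$ pulls.

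The *gain* of a clause is the total mean of its four connectors minus the total mean of its literal edges and $e$. If all estimated gains exceed $1/4$, then $\mathcal A^*$ answers that $e\notin U^*$. In every other case it runs the learner of Appendix F.1 with confidence $\delta/2$, computing $G_e(\widehat\mu)$ by enumeration.

When the estimates are accurate, each gain is known within $8/32=1/4$. An early answer then implies that all true gains are positive. By Proposition 2, every matching containing $e$ can be improved along the 8-cycle of a false clause. Thus $\mathcal A^*$ is $\delta$-correct for all means.

On our unsatisfiable instances every gain is at least $1-4/L\ge3/4$, so accurate estimates lead to the early answer. Since $K\ge m^\kappa$, the number of pulls is then at most $K^\eta\log(1/\delta)$ for large $m$.

**Step 2.** Let $\mathcal A$ be $\delta$-correct, and put $T=\lfloor L^2\log(1/\delta)/45\rfloor$. Let $E$ be the event that $\mathcal A$ answers $e\notin U^*$ within $T$ pulls.

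Suppose that $\sigma$ satisfies $\varphi$. Then $g(U_\sigma)\le2/L$. By (1), there is a vector $\nu$ with $\|\nu-\mu\|_\infty=3/L$ under which $U_\sigma$ is the unique optimum, so $\mathbb P_\nu(E)\le\delta$. The usual change of measure [Kaufmann et al., 2016] gives
$$\mathbb P_\mu(E)\log\frac1\delta-\log2\overset{(a)}{\le}\mathrm{kl}\big(\mathbb P_\mu(E),\mathbb P_\nu(E)\big)\overset{(b)}{\le}\frac{9T}{2L^2}\le\frac1{10}\log\frac1\delta,$$
where $\mathrm{kl}$ is the binary relative entropy, **(a)** uses $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$, and **(b)** holds because each pull contributes divergence $(3/L)^2/2$. Since $\delta\le1/32$, we obtain $\mathbb P_\mu(E)\le0.3$.

**Step 3.** Since $K\le9mL$, we have $T\ge K^{2-\eta}\log(1/\delta)$ for large $m$. Suppose that $\mathcal A$ is efficient and that the claim of the theorem fails for it. Then, for every sufficiently large unsatisfiable $\varphi$, it stops within $T$ pulls with probability at least $1/2$. For these formulas,
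$$\mathbb P_\mu(E)\ge1/2-\delta>0.46 .$$

The graph and its means are computable from $\varphi$ in polynomial time, and $T$ is polynomial in $m$. We can therefore simulate the first $T$ pulls of $\mathcal A$ in polynomial time, generating the Gaussian digits that it reads with negligible error in total variation. A constant number of simulations distinguishes $\mathbb P_\mu(E)\le0.3$ from $\mathbb P_\mu(E)>0.46$. This gives NP $\subseteq$ BPP, which implies NP = RP [Ko, 1982], a contradiction. $\square$

### F.3 Proof of Part (iii)

If all decisions agree on $e$, no samples are needed. Otherwise define
$$\phi(\nu)=\max_{U\ni e}\ \min_{V\not\ni e}\ (\nu_U-\nu_V).$$
This function takes two oracle calls to evaluate and is 1-Lipschitz in $\ell_1$. The sign of $\phi(\mu)$ is the answer, and $|\phi(\mu)|=\Delta_e$.

Let $\widehat\mu$ be the empirical means after $2^j$ pulls of each arm. By the Cauchy–Schwarz inequality and Gaussian concentration of the Euclidean norm, with probability at least $1-\delta$ we have for all $j\ge1$,
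$$\|\widehat\mu-\mu\|_1\le b_j:=\sqrt{K/2^j}\,\Big(\sqrt K+\sqrt{2\log(2j^2/\delta)}\Big).$$

The learner evaluates $\phi(\widehat\mu)$ to accuracy $b_j$, and reports its sign once the computed value exceeds $2b_j$ in absolute value. On the event above the answer is correct, and the learner has stopped by the time $4b_j<\Delta_e$. For $\Delta_e\ge1$ and $\delta=2^{-K}$, this happens with $2^j=O(K^2)$. The total number of pulls is $O(K^3)=O(K^2\log(1/\delta))$. $\square$
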